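\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Th}{Theorem}[section]
\newtheorem{lem}[Th]{Lemma}
\newtheorem{cor}[Th]{Corollary}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\AND}{\mathbin{\&}}

\begin{document}

\title{Inverse square root in $O(\log\log w)$ word instructions -- magic constants for the Newton-Raphson corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the correctly rounded inverse square root of a positive normal $w$-bit floating-point number can be computed by $O(\log\log w)$ additions, subtractions, multiplications, fixed shifts and bitwise ANDs of $w$-bit words. The usual Newton-Raphson scheme takes order $\log w$ steps. Our code uses precomputed magic constants, but no branches, divisions or look-up tables. For every fixed $\varepsilon>0$, a number of instructions independent of $w$ already yields $p^{1-\varepsilon}-2$ of the $p$ significant bits. The bound $O(\log\log w)$ extends to fixed algebraic functions on intervals free of singularities, and to integer division on a word RAM with multiplication. If the AND is excluded and the exponent field has $O(\log w)$ bits, then $\Omega(\sqrt{\log w})$ instructions are necessary for any choice of constants. All results are asymptotic.
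\end{abstract}

\section{Introduction}

Many processors multiply quickly but have slow circuits, or none, for division and square roots. These operations are then reduced to multiplications: a rough initial value is found, often in a look-up table, and is improved by iteration. The best known table-free example is the code \textit{InvSqrt}, which has the following form.
\begin{tabbing}
0000000\=1234\=\kill
\>\textit{1.}\> i = the bits of x, read as an integer;\\
\>\textit{2.}\> i = R $-$ (i $>>$ 1);\\
\>\textit{3.}\> y = the bits of i, read as a floating-point number;\\
\>\textit{4.}\> y = y*(1.5 $-$ 0.5*x*y*y); \quad (repeated as needed)
\end{tabbing}
Lines \textit{1}--\textit{3} approximate $1/\sqrt{x}$ to about five bits, and each copy of line \textit{4} roughly doubles the number of correct bits.

The best ``magic constant'' $R$ was found by Lomont \cite{Lomont} and derived analytically by Moroz, Walczyk, Hrynchyshyn, Holimath and Cie\'sli\'nski \cite{Moroz}. Later work optimized the coefficients of the corrections \cite{Walczyk}, treated all rational powers and corrections of any degree \cite{Day}, and addressed correct rounding \cite{Borges}. In these codes the bit manipulation supplies a bounded number of bits and iteration supplies the rest, so that filling a $w$-bit word costs order $\log w$ instructions. This is also the standard count for division and square root by multiplication \cite{BZ}. It is still the cost assigned to a one-word square root in the recent paper \cite{Bui}. Constant time is known with tables of size exponential in $w$ \cite{GJ}.

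How much of the work can magic constants do, if they may appear anywhere in the code? We show that they can replace almost all of the corrections. The only instruction that has to be added is the bitwise AND. Counting each instruction on $w$-bit words as one step, we obtain the following results.
\begin{itemize}
\item The correctly rounded value of $1/\sqrt{x}$, for all positive normal $x$, is computed by $O(\log\log w)$ instructions. If the significand has $p$ bits and $0<\varepsilon\le 1/2$, then $O(\log(1/\varepsilon))$ instructions give relative error at most $4\cdot2^{-p^{1-\varepsilon}}$ (Theorem~\ref{th-main}).
\item The bound $O(\log\log w)$ holds for every fixed algebraic function away from its singularities, and for integer division and integer square root on a word RAM with multiplication (Corollaries~\ref{cor-alg} and~\ref{cor-div}).
\item With the instructions of \textit{InvSqrt} alone, and exponent fields of $O(\log w)$ bits, a code of bounded length gives only $O(\log^2w)$ correct bits. Full precision then needs $\Omega(\sqrt{\log w})$ instructions (Theorem~\ref{th-lower}).
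\end{itemize}

The first result should be compared with a theorem of Bshouty, Mansour, Schieber and Tiwari \cite{BMST}, which improved on \cite{MST}. They proved that $n$ bits of a square root require $\Omega(\log n)$ operations if the only constants are $0$ and $1$, even when division, floor and bitwise operations are allowed. In that model the Newton-Raphson method is optimal. Our count is exponentially smaller because the code contains precomputed constants, although only $O(\log\log w)$ words of them.

Our main tool is Theorem~\ref{th-poly}, which evaluates a polynomial of degree $m$ at $n$-bit arguments by a bounded number of operations on integers of $n(m\log n)^{O(1)}$ bits. Constant-time evaluation of polynomials was known when one may divide by a variable (see the account of Bshouty's method in \cite{LZ}), but this is the operation that we want to avoid. It was also known that division and algebraic functions have threshold circuits of constant depth and polynomial size \cite{HAB,Jerabek}. A direct simulation of such a circuit inside a word gives $w^{\alpha}$ bits for some small $\alpha$, which saves only a fixed fraction of the corrections. The almost linear dependence on $n$ in Theorem~\ref{th-poly} is what removes this limitation.

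Several ingredients are borrowed. Powering by means of a Fourier transform is due to Reif \cite{Reif}. The schedule of $O(\log\log n)$ iterations of high order comes from the division circuits of Reif and Tate \cite{RT}. We also use Bluestein's reduction of the Fourier transform to a convolution \cite{Bluestein}, and packed arithmetic in the manner of Fredman and Willard \cite{FW}.

\section{Preliminaries}

Logarithms written $\log$ are binary. We consider binary formats of the IEEE-754 type with a sign bit, an exponent field of $\ell\ge3$ bits and a mantissa field of $p-1\ge1$ bits. Thus $w=p+\ell$. As in \cite{Moroz}, a positive normal number $x$ and its bit pattern $I_x$ are written as
\begin{equation}\label{format}
x=(1+M_x/N_m)\,2^{E_x-B},\qquad I_x=N_mE_x+M_x,
\end{equation}
where $N_m=2^{p-1}$, $B=2^{\ell-1}-1$, $0\le M_x<N_m$ and $1\le E_x\le 2B$.

A \emph{code of width $w$} is a straight-line sequence of instructions
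\begin{equation}\label{instr}
a+b,\quad a-b,\quad a\cdot b\quad(\text{all modulo }2^w),\qquad a\AND b,\qquad \lfloor a/2^k\rfloor\quad(k\text{ fixed}).
\end{equation}
The operands lie in $\{0,\dots,2^w-1\}$. They are inputs, earlier results or constants. The \emph{length} of the code is the number of instructions. A code of length $T$ has at most $2T$ constants, and none of them is addressed by the data. Left shifts are multiplications, and the exclusive OR is $a+b-2(a\AND b)$.

We always assume $w\ge4$. In the proofs of upper bounds we may assume that $w$ is large, because every function of a bounded number of bits has a code of bounded length.

\begin{lem}\label{lem-basic}
Fix $c$. On signed integers of at most $cw$ bits, stored in a bounded number of words, each of the following \emph{basic operations} takes $O_c(1)$ instructions: addition, subtraction, multiplication, AND of non-negative numbers, a fixed shift, comparison (with result $0$ or $1$), and the remainder modulo a positive constant $Q$.
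\end{lem}

\begin{proof}
Use two's complement with $O(c)$ digits of $\lfloor w/4\rfloor$ bits and the schoolbook algorithms. Carries are extracted by shifts and masks. A comparison is the sign bit of a difference. For the remainder (compare \cite{GM}), add a constant multiple of $Q$ so that $0\le a<2^k$, and put $t=\lfloor a\lfloor 2^k/Q\rfloor/2^k\rfloor$. Then $0\le a-tQ<2Q$. It remains to subtract $Q$ times the result of one comparison.
\end{proof}

In a \emph{threshold circuit}, each gate tests either that at least $\theta$, or that fewer than $\theta$, of a set of earlier nodes have the value $1$. The size is the number of nodes, including the inputs. We use the following result of Hesse, Allender and Barrington.

\begin{Th}[\cite{HAB}]\label{th-HAB}
The sum and the product of $k$ integers of $k$ bits, and the quotient and remainder of two $k$-bit integers, are computed by threshold circuits of depth $O(1)$ and size $k^{O(1)}$. The circuits can be constructed in time $k^{O(1)}$.
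\end{Th}

Finally, $\|P\|_1$ denotes the sum of the absolute values of the coefficients of a polynomial $P$.

\section{Evaluation of polynomials by a code of bounded length}

Several consecutive Newton-Raphson corrections form a single polynomial of high degree. In this section we show that the degree can be paid for by the length of the operands, with no increase in the number of operations.

\begin{Th}\label{th-poly}
For every $\nu$ there is a constant $C$ with the following property. Let $m,n\ge2$ be integers, and let $P\in\Z[X_1,\dots,X_\nu]$ satisfy $\deg P\le m$ and $\|P\|_1\le2^m$. Then one sequence of at most $C$ basic operations, on integers of at most $n(m\log n)^C$ bits, computes $P(X_1,\dots,X_\nu)$ for all integers $|X_i|\le2^n$. Its constants can be found in time polynomial in $m$ and $n$.
\end{Th}

We divide a long integer into $N$ \emph{fields} of $L$ bits and write
\[
[u_k]=\sum_{k=0}^{N-1}u_k2^{kL},\qquad 0\le u_k<2^L .
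\]
We first show how to run a small circuit in all the fields at once.

\begin{lem}\label{lem-fields}
Let a function $f$ be computed by a threshold circuit of size $s$ and depth $d\ge1$, and let $L\ge4s^3$. Then $[f(u_k)]$ is obtained from $[u_k]$ by $O(d)$ basic operations on integers of $O(NL)$ bits.
\end{lem}

\begin{proof}
Number the nodes $0,\dots,s-1$, with the inputs first and the outputs last. A field stores the current values $b_j$ of the nodes as $U=\sum_jb_j2^j$. Treat each input node as a gate that copies itself. After $d$ simultaneous updates of all nodes, every node has its correct value, and a mask and a shift extract the output. It therefore suffices to perform one update in $O(1)$ operations.

Node $i$ compares $\sigma_i=\sum_ja_{ij}b_j$ with $\theta_i$, where $a_{ij}\in\{0,1\}$ and we may take $0\le\theta_i\le s+1\le2^s$. Put $\beta=2^{s+1}$ and $h=s(s+1)$. We describe the update in one field. All indices run from $0$ to $s-1$.
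\begin{enumerate}
\item Multiply $U$ by $\sum_i2^{is}$. This places $s$ copies of $U$ side by side, so bit number $j(s+1)$ equals $b_j$. A mask leaves $\sum_jb_j\beta^j$.
\item Multiply by $\sum_{i,j}a_{ij}\beta^{is+s-1-j}$. Every coefficient of the product, as a polynomial in $\beta$, is at most $s$, so there are no carries. The digit at $\beta^{is+s-1}$ is $\sigma_i$.
\item Add $\sum_i(2^s-\theta_i)\beta^{is+s-1}$. That digit becomes $2^s+\sigma_i-\theta_i\in[0,\beta)$. Its top bit $v_i$ is $1$ exactly when $\sigma_i\ge\theta_i$. A mask and a shift leave $\sum_iv_i2^{ih}$.
\item Multiply by $\sum_j2^{j(h-1)}$. The copies of $v_i$ occupy the positions $(i+j)(h-1)+i$, which are all distinct because $i<s\le h-1$. Those with $i+j=s-1$ are consecutive. A mask and a shift leave $\sum_iv_i2^i$.
\item Invert the gates of the type ``fewer than'' by an exclusive OR with a constant.
\end{enumerate}
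No intermediate value has more than $2sh\le4s^3$ bits, and each right shift discards only zeros. Hence neighbouring fields never interact. The same multipliers act on all $N$ fields simultaneously, provided that the masks and the additive constants are repeated in every field.
\end{proof}

A function of several arguments is treated by first concatenating the arguments in each field, by shifts and additions. In particular, a constant argument that varies from field to field costs one addition.

\begin{proof}[Proof of Theorem~\ref{th-poly}]
Put $\lambda=m\log n\ge2$. Implied constants depend only on $\nu$.

\emph{Parameters.} By Bertrand's postulate there is a prime $\rho$ such that $N=\rho-1$ satisfies
\begin{equation}\label{N}
m(n+1)+2\le N\le8mn .
\end{equation}
Let $Q=2^N-1$ and $G=(2N)^m$, and let $q$ be the least power of $\rho$ exceeding $2G$. Then $\log q=\lambda^{O(1)}$. Take a primitive root $g$ modulo $\rho$ and put $\omega=g^{q/\rho}\bmod q$. We have $\omega^N\equiv1\pmod q$ and $\omega\equiv g\pmod\rho$. Thus $\omega^j-1$ is invertible modulo $q$ when $N\nmid j$, and so
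\begin{equation}\label{orth}
\sum_{k=0}^{N-1}\omega^{jk}\equiv0\pmod q\qquad\text{for }N\nmid j .
\end{equation}
The number $N$ is also invertible modulo $q$.

Inside the fields we need two functions:
\[
f_1(u,c,c')=(uc+c')\bmod q,\qquad f_2(v_1,\dots,v_\nu)=P(v_1,\dots,v_\nu)\bmod q,
\]
where $0\le u\le Nq^2$ and $0\le c,c',v_i<q$. After its coefficients are reduced modulo $q$, the polynomial $P$ is a sum of at most $(m+1)^\nu$ products of at most $m+1$ numbers below $q$. By Theorem~\ref{th-HAB}, both functions have circuits of bounded depth and of size at most $s=\lambda^{O(1)}$.

Since $N$ has at most $\log N$ prime divisors, some prime of size $O(\log^2N)$ does not divide $N$. Let $L$ be the least power of that prime with $L\ge4s^3$. Then
\begin{equation}\label{L}
L=\lambda^{O(1)},\qquad\gcd(L,N)=1,\qquad2^L>Nq^2 .
\end{equation}
The last inequality holds because $s$ counts the input bits of $f_1$. By Lemma~\ref{lem-fields}, we can apply $f_1$ or $f_2$ in all $N$ fields with $O(1)$ operations.

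\emph{Spreading the bits.} Define
\[
R_1=\sum_{j=0}^{L-1}2^{jN},\qquad R_2=\sum_{k=0}^{N-1}2^{kL},
\]
and compute $\bigl((X_i\bmod Q)\cdot R_1\bigr)\AND R_2$. Field $k$ of the result holds bit number $kL\bmod N$ of $X_i\bmod Q$. Write the result as $S_i(2^L)$, where $S_i(t)$ has degree below $N$ and coefficients in $\{0,1\}$. The map $k\mapsto kL\bmod N$ is a permutation, and $2^N\equiv1\pmod Q$. Therefore
\begin{equation}\label{cong}
S_i(2^L)\equiv X_i,\qquad R_2\equiv\sum_{j=0}^{N-1}2^j\equiv0\pmod Q .
\end{equation}
The bits have been permuted, but because of (\ref{cong}) their order never has to be restored.

\emph{The Fourier transform.} Given $[u_k]$ with $u_k<q$, we compute $[\hat u_j]$, where $\hat u_j=\sum_ku_k\omega^{jk}\bmod q$. With $\binom i2=i(i-1)/2$ for every integer $i$, we have
\begin{equation}\label{chirp}
jk=\binom j2+\binom{k+1}2-\binom{j-k}2 .
\end{equation}
First use $f_1$ to replace $u_k$ by $a_k=u_k\omega^{\binom{k+1}2}\bmod q$. Then multiply $[a_k]$ by the constant
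\[
R_3=\sum_{i=0}^{2N-2}\Bigl(\omega^{-\binom{i-N+1}2}\bmod q\Bigr)2^{iL}.
\]
Each field of the product receives a sum smaller than $Nq^2$, so no carries cross between fields. For $0\le j<N$, field $j+N-1$ is congruent to $\sum_ka_k\omega^{-\binom{j-k}2}$ modulo $q$. Extract these $N$ fields by a shift and a mask, and use $f_1$ to multiply field $j$ by $\omega^{\binom j2}$ modulo $q$. By (\ref{chirp}) the result is $[\hat u_j]$. This takes $O(1)$ operations. By (\ref{orth}), the transform is inverted by the same procedure with $\omega^{-1}$, followed by multiplication of the fields by $N^{-1}$ modulo $q$.

\emph{Evaluation.} Define integers $c_k$ by
\[
P\bigl(S_1(t),\dots,S_\nu(t)\bigr)\equiv\sum_{k=0}^{N-1}c_kt^k\pmod{t^N-1}.
\]
Since $\|S_i\|_1\le N$, we have $|c_k|\le2^mN^m=G$. Transform each $S_i(2^L)$ and apply $f_2$ to the results. Field $j$ now holds $\sum_kc_k\omega^{jk}\bmod q$. Apply the inverse transform and use $f_1$ to add $G$ modulo $q$. Since $0\le c_k+G<q$, we obtain exactly the integer $V=[c_k+G]$.

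Finally, (\ref{cong}) and $(2^L)^N\equiv1\pmod Q$ give
\[
V=\sum_kc_k2^{kL}+GR_2\equiv P(X_1,\dots,X_\nu)\pmod Q .
\]
By (\ref{N}), $|P(X_1,\dots,X_\nu)|\le2^{m(n+1)}\le2^{N-2}$. Hence
\[
P(X_1,\dots,X_\nu)=\bigl((V+2^{N-2})\bmod Q\bigr)-2^{N-2}.
\]

We have used $O(1)$ basic operations on integers of $O(NL)=n\lambda^{O(1)}$ bits. The numbers $\rho$ and $g$ can be found by exhaustive search. All other constants are given by the formulas above and by the circuits of Theorem~\ref{th-HAB}.
\end{proof}

\section{Reduction of the number of instructions}

We treat all quadratically convergent polynomial iterations together. Let $D$ be a compact interval whose endpoints are dyadic rationals, and let $y^*:D\to\R^b$ be a Lipschitz function. Let $\Phi:\R\times\R^b\to\R^b$ be a polynomial map with dyadic rational coefficients. Suppose that for some $K\ge1$ and all $x\in D$ we have, in the maximum norm,
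\begin{equation}\label{quad}
\|\Phi(x,y)-y^*(x)\|\le K\|y-y^*(x)\|^2\quad\text{whenever}\quad\|y-y^*(x)\|\le1/K .
\end{equation}

For the inverse square root we take $D=[1,4]$, $y^*=1/\sqrt x$ and $\Phi=y(3-xy^2)/2$. A relative error $\delta$ is then changed into $-\delta^2(3+\delta)/2$ (see \cite{Moroz}), so (\ref{quad}) holds with $K=4$.

\begin{Th}\label{th-iter}
Fix $D$, $y^*$ and $\Phi$ as above. There are codes of width $w$ which, for all $x\in D\cap2^{-w}\Z$, approximate $y^*(x)$
\begin{itemize}
\item[(a)] with error at most $2^{-w}$, in $O(\log\log w)$ instructions;
\item[(b)] with error at most $2^{-w^{1-\varepsilon}}$, in $O(\log(1/\varepsilon))$ instructions, for any given $0<\varepsilon\le1/2$.
\end{itemize}
The input and output are fixed-point numbers occupying a bounded number of words. The implied constants do not depend on $w$ or $\varepsilon$, and the codes can be constructed in time polynomial in $w$.
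\end{Th}

The proof is given in the next two subsections.

\subsection{Zeroth approximation}

Let $\Lambda\ge1$ be a Lipschitz constant of $y^*$. Fix integers $\kappa$ and $n_0\ge2$ such that $2^\kappa\ge4\Lambda$, $2^{n_0/2}\ge2K$, and the endpoints of $D$ lie in $2^{-n_0}\Z$. We call $y$ an \emph{$n$-approximation} if
\[
y\in2^{-n-\kappa}\Z^b,\qquad\|y-y^*(x)\|\le2^{-n}.
\]
By the Weierstrass theorem, fixed polynomials with dyadic coefficients approximate $y^*$ on $D$ within $2^{-n_0-1}$. Evaluating them and truncating the result gives an $n_0$-approximation in $O(1)$ instructions.

\subsection{Newton-Raphson corrections}

An $n$-approximation with $n$ much smaller than $w$ leaves most of a word empty. The next lemma uses this space to perform many corrections at once.

\begin{lem}\label{lem-stage}
There is a constant $\gamma\ge1$ such that, for integers $n\ge n_0$ and $j\ge1$, an $n$-approximation can be turned into a $2^jn$-approximation by $O(1)$ instructions in each of the following cases:
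\[
\text{(i)}\quad n\,(2^j\log w)^\gamma\le w;\qquad\qquad\text{(ii)}\quad j=1\ \text{ and }\ n\le w .
\]
\end{lem}

\begin{proof}
Let $y$ be an $n$-approximation. Put $n'=2^jn$, $Z_0=2^{n'+\kappa}$ and $x'=\lfloor Z_0x\rfloor/Z_0$. Then $x'\in D$ and $\|y^*(x')-y^*(x)\|\le2^{-n'}/4$. Consequently,
\[
K\|y-y^*(x')\|\le2K\cdot2^{-n}\le2^{-n/2}.
\]
Let $y_r$ be the result of $r=j+2$ exact applications of $\Phi(x',\cdot)$ to $y$. By (\ref{quad}),
\[
\|y_r-y^*(x')\|\le(2^{-n/2})^{2^r}=2^{-2n'}\le2^{-n'}/4 .
\]
Truncation to a multiple of $1/Z_0$ adds at most $2^{-n'}/4$. So $\lfloor Z_0y_r\rfloor/Z_0$ is an $n'$-approximation, and it remains to compute it.

In case (ii) we have $r=3$, and direct evaluation takes $O(1)$ basic operations on integers of $O(w)$ bits.

In case (i), let $d\ge2$ bound the degree of $\Phi$, and choose $e\ge0$ so that $2^e\Phi$ has integer coefficients. The components of
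\[
H(X,Y,Z)=2^eZ^d\,\bigl(X/Z,\ \Phi(X/Z,Y/Z),\ 1\bigr)
\]
are integer forms of degree $d$ in $b+2$ variables. Their norms $\|\cdot\|_1$ are at most $2^a$ for a fixed integer $a\ge1$. The components of the $r$-th iterate of $H$ have degree $d^r$ and norms at most $2^{a(1+d+\dots+d^{r-1})}\le2^{ad^r}$. This iterate maps the integer vector $Z_0\,(x',y,1)$ to $Z_r\,(x',y_r,1)$, where $Z_r$ is a power of two independent of $x$ and $y$. A fixed shift then gives $\lfloor Z_0y_r\rfloor$.

Apply Theorem~\ref{th-poly} to each component, with $\nu=b+2$ and $m=ad^{j+2}$. The arguments have $n'+O(1)$ bits, and $n'\le w$ by (i). Thus all operands have
\[
O\bigl(n'(m\log w)^C\bigr)=O\bigl(n\,2^{j(1+C\log d)}(\log w)^C\bigr)
\]
bits. For $\gamma=1+C\log d$ this is $O(w)$, and Lemma~\ref{lem-basic} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-iter}]
Start with an $n_0$-approximation. For the current accuracy $n$ put
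\[
g=\log\frac{w}{n(\log w)^\gamma}.
\]
As long as $g\ge\gamma$, apply case (i) of Lemma~\ref{lem-stage} with $j=\lfloor g/\gamma\rfloor\ge g/(2\gamma)$. This replaces $g$ by $g-j\le(1-\frac1{2\gamma})g$. Initially $g\le\log w$. Hence, after at most $k$ stages, $g\le\gamma+\eta\log w$ with $\eta=\exp(-k/(2\gamma))$. In other words,
\begin{equation}\label{progress}
n\ge\frac{w^{1-\eta}}{(2\log w)^\gamma}.
\end{equation}
The sequence of stages does not depend on $x$, so it forms a straight-line code of length $O(k)$.

For (a), choose $k=O(\log\log w)$ with $\eta\le1/\log w$. Then $n\ge\frac12w(2\log w)^{-\gamma}$. Another $O(\log\log w)$ stages of type (ii) give $n\ge w$.

For (b), suppose first that $\varepsilon\ge(\log w)^{-1/2}$. Choose $k=O(\log(1/\varepsilon))$ with $\eta\le\varepsilon/2$. For large $w$ we have $w^{\varepsilon/2}\ge2^{\sqrt{\log w}/2}\ge(2\log w)^\gamma$, so (\ref{progress}) gives $n\ge w^{1-\varepsilon}$. For smaller $\varepsilon$ we have $\log\log w\le2\log(1/\varepsilon)$, and we use the code from (a).

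The polynomials in each stage have a bounded number of variables, and their degrees and coefficient lengths are $O(w)$. So the whole code can be constructed in polynomial time.
\end{proof}

\subsection{Correct rounding of the inverse square root}

\begin{Th}\label{th-main}
For every format (\ref{format}) there is a code of width $w$ and length $O(\log\log w)$ which maps the bit pattern of each positive normal number $x$ to the bit pattern of the floating-point number nearest to $1/\sqrt x$.

For every $0<\varepsilon\le1/2$ there is also a code of width $w$ and length $O(\log(1/\varepsilon))$ whose floating-point result, for the same inputs, has relative error at most $4\cdot2^{-p^{1-\varepsilon}}$.

The implied constants are absolute, and the codes can be constructed in time polynomial in $w$.
\end{Th}

\begin{proof}
Extract $E_x$ and $M_x$ by a shift and a mask, and compute
\[
k=\Bigl\lfloor\frac{E_x+1}2\Bigr\rfloor-\frac{B+1}2,\qquad X=(N_m+M_x)\bigl(1+((E_x+1)\AND1)\bigr).
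\]
Since $B$ is odd, $x=4^k\tilde x$ with $\tilde x=X/N_m\in[1,4)$. Put $\tilde y=1/\sqrt{\tilde x}\in(1/2,1]$. For an integer $M\in[2^{p-1},2^p]$, the number $2^{-k-p}M$ is normal, because $|k|\le(B-1)/2$ and $B\ge3$. Its bit pattern is
\begin{equation}\label{pack}
N_m(B-k-2)+M .
\end{equation}
This includes the case $M=2^p$, in which a carry enters the exponent field.

By Theorem~\ref{th-iter}(a) we obtain $y$ with $|y-\tilde y|\le2^{-w}\le2^{-p-3}$. Then $\lfloor2^{p+1}y\rfloor$ differs by at most one from
\[
J=\lfloor2^{p+1}\tilde y\rfloor=\max\{i\ge0:\ i^2X\le2^{3p+1}\}.
\]
Two exact comparisons therefore determine $J$. The integer nearest to $2^p\tilde y$ is $M=\lfloor(J+1)/2\rfloor$. There are no ties, since $J^2X=2^{3p+1}$ is impossible for odd $J>1$. Formula (\ref{pack}) gives the required result.

For the second code, take $y$ from Theorem~\ref{th-iter}(b), replace it by the nearest point of $[1/2,1]$, and put $M=\lfloor2^py\rfloor$. Then
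\[
|2^{-p}M-\tilde y|\le2^{-p}+2^{-w^{1-\varepsilon}}\le2\cdot2^{-p^{1-\varepsilon}},
\]
and $\tilde y>1/2$ gives the bound on the relative error.
\end{proof}

\subsection{Algebraic functions and division}

\begin{cor}\label{cor-alg}
Fix $F\in\Z[x,y]$ and a continuous real function $\varphi$ on a compact interval $D$ with dyadic endpoints. Suppose that $F(x,\varphi(x))=0$ and $F_y(x,\varphi(x))\ne0$ on $D$, where $F_y=\partial F/\partial y$. Then both conclusions of Theorem~\ref{th-iter} hold for $\varphi$.
\end{cor}

\begin{proof}
By the implicit function theorem, $y^*=\bigl(\varphi,1/F_y(x,\varphi)\bigr)$ is smooth, and hence Lipschitz, on $D$. Put
\[
\Phi(x,y,z)=\bigl(y',\ z(2-zF_y(x,y'))\bigr),\qquad y'=y-zF(x,y).
\]
Then $y^*(x)$ is a fixed point of $\Phi(x,\cdot)$. At this point $\partial_yy'=1-zF_y=0$ and $\partial_zy'=-F=0$. The derivatives of the second component in $y$ and $z$ are therefore $0$ and $2-2zF_y=0$. Taylor's formula and the compactness of $D$ give (\ref{quad}).
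\end{proof}

In particular, the corollary covers every fixed rational power of $x$ on $[1,2]$.

\begin{cor}\label{cor-div}
Consider a word RAM with the instructions (\ref{instr}), the usual Boolean operations and comparisons, and shifts by variable amounts. Given $O(\log\log w)$ constant words that depend only on $w$, it computes $\lfloor a/b\rfloor$, $a\bmod b$ and $\lfloor\sqrt a\rfloor$ in $O(\log\log w)$ steps, for all $0\le a<2^w$ and $0<b<2^w$.
\end{cor}

\begin{proof}
On this machine the position $e=\lfloor\log b\rfloor$ of the leading bit is found in $O(1)$ steps, with $O(1)$ constants \cite{FW}. Apply Corollary~\ref{cor-alg} with $F=xy-1$ at $x=2^{-e}b\in[1,2]$. The result $y$ satisfies $|2^{-e}ay-a/b|<1$, so two exact comparisons give the quotient, and then the remainder follows. For the square root of $a>0$, write $a=4^ex$ with $x\in[1,4]$ and use $F=y^2-x$ in the same way.
\end{proof}

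\section{Codes without bit masks}

It is natural to ask whether the AND could be avoided by a better choice of constants. A \emph{mask-free code} is a straight-line sequence of the following instructions on $w$-bit registers, with arbitrary constants:
\begin{itemize}
\item integer addition, subtraction and multiplication modulo $2^w$, and fixed shifts;
\item floating-point addition, subtraction and multiplication with rounding to nearest, where every NaN result has one fixed bit pattern.
\end{itemize}
Any register may be read either as an integer or as a floating-point number at no cost. Thus \textit{InvSqrt} is mask-free. The next bound has the same order as that of \cite{MST}, but it places no restriction on the constants.

\begin{Th}\label{th-lower}
Suppose that a mask-free code of length $T\ge1$ returns, for every floating-point $x\in[1,4)$, a floating-point number within $2^{-n}$ of $1/\sqrt x$. Then
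\[
n\le\ell^2\,2^{O(T^2)},
\]
with an absolute implied constant. In particular, if $\ell=O(\log w)$, then bounded length gives $n=O(\log^2w)$, and $n\ge w^{\Omega(1)}$ requires $T=\Omega(\sqrt{\log w})$.
\end{Th}

\begin{proof}
Let $k=C_1(T^2+\ell T)$, where $C_1$ is a large absolute integer. The input $x=2$ shows that $n\le2p+1$, because $|y^2-1/2|\ge2^{-2p}$ for every floating-point $y\in[1/2,1]$. If $p<2k+2$, this proves the theorem. Otherwise all the numbers
\[
x=z_0^2/4^k,\qquad z_0\text{ prime},\quad2^k<z_0<2^{k+1},
\]
are valid inputs. By Chebyshev's estimates there are $\Omega(2^k/k)$ of them. We shall find a linear relation that the outputs satisfy and the exact values $2^k/z_0$ do not.

\emph{Types.} The type of an input records the following data for the input itself and for each of the $T$ results: the sign bit, the exponent field, and whether the mantissa field is zero. There are at most $2^{(\ell+2)(T+1)}$ types. We keep only the inputs of the most frequent type. For these inputs, the value of a finite floating-point number and its bit pattern are affine functions of each other. In particular, the input pattern is a quadratic polynomial in $z_0$.

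The result of instruction $i$ can be written as
\begin{equation}\label{step}
A_i+\beta_iz_i,\qquad z_i\in\Z,\quad|z_i-B_i|\le1 .
\end{equation}
Here $\beta_i$ is a fixed real number, and $A_i$, $B_i$ are fixed real polynomials of degree at most two in the operands. Indeed, an integer product is $ab-2^w\lfloor ab/2^w\rfloor$, and sums, differences and shifts are similar. A finite floating-point result is an integer $z_i$ times a unit in the last place. This unit is fixed by the type, and $B_i$ is the exact result divided by it. An infinite or NaN result, which is what a non-finite operand always produces, is constant on the type.

Give $z_0$ the weight $d_0=1$, and give $z_i$ the weight $d_i=2^{i+1}$ for $i\ge1$. By induction, $B_i$ is a polynomial in $z_0,\dots,z_{i-1}$ and the result (\ref{step}) is a polynomial in $z_0,\dots,z_i$, both of weighted degree at most $d_i$. Put $\Delta=2^{T+1}$. There are at most $\mu=(\Delta+1)^{T+1}=2^{O(T^2)}$ monomials of weighted degree at most $\Delta$.

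\emph{Removal of large constants.} We replace the $z_i$ by small integer variables $u_i$ of the same weights. Put $u_0=z_0$. For $i\ge1$, express $B_i$ as a polynomial in $u_0,\dots,u_{i-1}$. Let $B_i'$ be obtained by rounding each of its coefficients down to an integer, and put
\[
u_i=z_i-B_i'(u_0,\dots,u_{i-1}).
\]
This substitution does not increase weighted degrees. With $U_i=2^{k+1}(2\mu)^i$, we claim that $|u_j|\le U_i^{d_j}$ for all $j\le i$. This follows by induction, since the coefficients of $B_i-B_i'$ lie in $[0,1)$ and so
\[
|u_i|\le1+\mu U_{i-1}^{d_i}\le U_i^{d_i}.
\]
Thus the output value $y(z_0)$ is a fixed real linear combination of at most $\mu$ monomials in the $u_i$. Their values are integers of modulus at most $2^h$, where $h=\lceil\Delta\log U_T\rceil$.

\emph{The relation.} Put $s=\mu^2h$, so that $s\le k\,2^{O(T^2)}$. If $C_1$ is large enough, our type contains at least $s$ inputs. Choose $s$ of them. For each subset of these, sum the vectors of values of the monomials. The number of possible sums is at most
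\[
(2s2^h+1)^\mu\le2^{\mu(h+2+\log s)}\le2^{\mu(2h+2\mu)}<2^s,
\]
because $\mu\ge25$ and $h\ge4$. Two different subsets therefore have the same sum. Hence there are coefficients $c_z\in\{-1,0,1\}$, indexed by the chosen primes and not all zero, such that $\sum_zc_z\,y(z)=0$.

On the other hand, $\sum_zc_z2^k/z\ne0$, since the $z$ are distinct odd primes. The denominator of this sum is at most $2^{(k+1)s}$. It follows that $s\,2^{-n}\ge2^{-(k+1)s}$, and so
\[
n\le(k+2)s\le k^2\,2^{O(T^2)}\le\ell^2\,2^{O(T^2)} .\qedhere
\]
\end{proof}

\section{Conclusions}

Magic constants can do much more than supply an initial value. Together with bit masks, they turn a long run of Newton-Raphson corrections into a bounded number of instructions. As a result, the correctly rounded inverse square root of a positive normal $w$-bit number takes $O(\log\log w)$ instructions without a look-up table, and integer division on a word RAM with multiplication obeys the same bound. For exponent fields of logarithmic size, every mask-free code of the same accuracy is exponentially longer.

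The constants hidden in our upper bounds are very large, and we claim no gain in single or double precision. We also do not know whether $O(\log\log w)$ is optimal. In particular, it remains open whether a code of bounded length can reach full precision for every $w$.

\end{document}
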